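# The Price of Not Knowing the Network in SIS Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccinating efficiently against a network epidemic appears to require the contact network, which is seldom known and slow to learn. Super-spreaders can be recognized much sooner, from their re-infection times. This raises the question of how much a planner who must act quickly loses by not knowing the network.

We determine this loss for the Susceptible-Infected-Susceptible (SIS) process on undirected $n$-vertex networks whose edge rates lie between a positive constant and $n$. States are observed exactly, a dose removes a vertex, and computation is unrestricted. We give a policy that knows no edges and ends the epidemic in time polynomial in $\tau$, $1/\delta$ and $\log n$. In expectation it uses at most $2\,\mathrm{OPT}_\tau+\delta n$ doses. Here $\mathrm{OPT}_\tau$ is the cost of the best adaptive policy that knows the network and clears a fully infected population by time $\tau$. The factor $2$ is optimal even with time $n^{o(1)}$. For equal edge rates, the optimal factor lies between $3/2$ and $2$. We also show that feedback is indispensable: with a fixed number $r$ of vaccination rounds and time $n^{(2-\eta)/r}$, a policy may have to vaccinate almost everyone although $o(n)$ doses suffice.

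## I. Introduction

The number of vaccine doses needed to end an epidemic depends heavily on who receives them. Methods for choosing the recipients typically take the contact network as an input [3], [4], [5]. When only infection data are available, one can reconstruct the network and then vaccinate, as proposed by Elahi, Mürmann and Thiran [2], but reconstruction can take a long time.

Sridhar and Ghosh [1] suggested that control may need far less information than reconstruction. They showed that a few vertices of degree $n^\alpha$, in an otherwise low-degree graph, reveal themselves in constant time through rapid re-infections. Their evidence for the benefit to control comes from simulations. On a general network, however, the right targets need not have high degree, and removing one set of super-spreaders may only expose another.

We show that ignorance of the network costs a factor of exactly two, up to a vanishing fraction of the population. This holds for undirected networks with edge rates between a constant and $n$, exact observations, and unrestricted computation.

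- A policy that sees only infection and recovery times ends the epidemic in polylogarithmic time. Up to $o(n)$, it spends at most twice what any informed policy needs to clear a fully infected population by a given polylogarithmic deadline (Theorem 1).
- No smaller factor is achievable in time $n^{o(1)}$. With equal edge rates, no factor below $3/2$ is achievable (Theorem 2).
- Even with equal rates, any such guarantee in polylogarithmic time requires $\Omega(\log n/\log\log n)$ rounds of vaccination. A policy that first observes and then vaccinates once needs time $n^{2-o(1)}$ (Theorem 3).

*Related work.* The problem of vaccinating an unknown graph was posed in [2], in discrete time and allowing imperfect vaccines. The guarantees there concern reconstruction, and then spectral radius minimization on the learned graph. Super-spreader detection is studied in [6] for SI cascades and in [1] for the SIS process. Acquaintance immunization [7] avoids global knowledge but asks individuals to name their contacts. In [8] the graph is known and the states are uncertain.

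Our upper bound builds on the re-infection test of [1] and the charging argument of Pitt's randomized vertex cover algorithm [9]. Its edge estimator follows the short-time statistics developed for Glauber dynamics in [12], [13], and its last step uses the simulation lemma of reinforcement learning [14].

Factor-two lower bounds for online vertex cover were proved in [10], [11]. Our construction shares with [10] the device of merging bipartite pieces in random orientations. In the online model, future edges are hidden by definition. Here all edges act from the start, and we must prove that no experiment uncovers them in time.

*Notation.* We write $V$ for the vertex set and $n=|V|\ge2$. For a vector $y$ and a set $S$, let $y(S)=\sum_{v\in S}y_v$. The restriction of a matrix $B$ to $S$ is $B[S]$. Sums over $uv$ run over unordered edges. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

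*Organization.* Section II gives the model, the results and the policy. Section III proves the upper bound, Section IV proves the lower bounds, and Section V concludes.

## II. Definitions and main results

### A. The SIS model with vaccination

A *network* is a symmetric nonnegative matrix $B=(\beta_{uv})$ with zero diagonal. Its edges are the pairs with $\beta_{uv}>0$. We use the graphical construction [17]. Each vertex carries a Poisson process of *recovery marks* of rate $1$, and each ordered pair $(u,v)$ carries a Poisson process of *arrows* of rate $\beta_{uv}$, all independent. A mark makes an infected vertex susceptible. An arrow from an infected vertex infects a susceptible target.

**Assumption 1.** All nonzero rates lie in $[\beta_0,n]$, where $\beta_0\in(0,1]$ is a known constant.

A network is *uniform* if all nonzero rates equal a fixed constant $\beta\ge\beta_0$, as in [1]. We place no condition on the degrees.

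**Assumption 2.** A policy observes all infections and recoveries as they occur, but not who infected whom. It may randomize, and it may vaccinate any vertex at any time. Vaccination permanently removes the vertex, whether or not it is infected. A vertex vaccinated at the instant of its infection transmits nothing.

A policy is *informed* if it may depend on $B$, and *blind* otherwise. Its *cost* is the number of vertices it vaccinates. It *ends the epidemic by time $T$* if almost surely no vertex is infected at time $T$.

Let $\mathrm{OPT}_\tau(B)$ be the infimum of the expected cost over informed policies that end the epidemic by time $\tau$, starting with all vertices infected.

### B. The price of not knowing the network

**Theorem 1.** *Let $\tau\ge1$ be an integer and let $\delta\in(0,1)$. Under Assumptions 1 and 2, there is a blind policy that, on every network and from every initial state, ends the epidemic by a time polynomial in $\tau\delta^{-1}\log n$ and has expected cost at most*
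$$2\,\mathrm{OPT}_\tau(B)+\delta n.$$
*If $\delta\le n^{-2}$, its expected cost is at most $\mathrm{OPT}_\tau(B)+\delta n$.*

In polynomial time, therefore, knowledge of the network is worth essentially nothing. The next result shows that in subpolynomial time it is worth the full factor of two.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Start with all vertices infected, and consider any blind policy.*

*(a) If it ends the epidemic by time $n^c$ on every network satisfying Assumption 1, then on some bipartite such network its expected cost is at least $(1-\varepsilon)n$.*

*(b) If it ends the epidemic by time $n^{1/10}$ on every uniform network, then on some uniform network with a vertex cover of size at most $n/2$ its expected cost is at least $(3/4-\varepsilon)n$.*

In both cases $\mathrm{OPT}_\tau\le(1/2+e^{-\tau})n$. Indeed, an informed policy can vaccinate a vertex cover at time $0$, and whoever is still infected at time $\tau$.

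A policy has *$r$ rounds* if it gives its doses at no more than $r$ instants, which it may choose adaptively.

**Theorem 3.** *Fix $\varepsilon,\eta\in(0,1)$ and let $1\le r\le\eta\log n/(40\log\log n)$. For large $n$ and every blind policy with $r$ rounds, there is a uniform network with a vertex cover of size at most $n/\log n$ on which the following holds. Starting with all vertices infected, with probability $1-o(1)$ either the cost is at least $(1-\varepsilon)n$ or the epidemic is still alive at time $n^{(2-\eta)/r}$.*

On these networks Theorem 1 uses $O(n/\log n)$ doses and polylogarithmic time. The case $r=1$ covers every method that first estimates something about the network and then vaccinates once.

**Remark (The spectral benchmark).** Suppose that deleting a set $S$ leaves spectral radius at most $1-\varepsilon$. The expected number of infected vertices at time $\tau$ is then at most $ne^{-\varepsilon\tau}$ [15], so $\mathrm{OPT}_\tau\le|S|+ne^{-\varepsilon\tau}$. For fixed $\varepsilon$, Theorem 1 therefore needs only $2|S|+o(n)$ doses in polylogarithmic time.

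**Remark (Efficiency).** Theorem 1 concerns information. Its final step solves the informed planning problem by dynamic programming, which takes exponential computation. The polynomial we obtain has degree $106$, mostly because of a crude edge estimator.

### C. The vaccination algorithm

Let $x_v(t)$ indicate that $v$ is infected at time $t$. Define the *strength*, *pressure* and *clock* of $v$ by
$$d_v(t)=\sum_{u\text{ unvaccinated}}\beta_{uv},\qquad \pi_v(t)=\sum_u\beta_{uv}x_u(t),\qquad a_v(t)=\int_0^t x_v .$$

Suppose we vaccinate each vertex that is re-infected within a short time $h$ of recovering. In a heavily infected region, $v$ is then vaccinated at rate about $hd_v$. This amounts to sampling an edge in proportion to its rate and vaccinating a random endpoint. An informed policy must cover nearly all the edges of a dense region, so about half of our doses go to vertices that it also vaccinates.

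The threshold $h$ must grow as the network thins, and it must be nearly the same at both ends of an edge, however late the epidemic arrives there. We achieve both by tying it to the vertex's own clock. The vertices that survive this rule have polylogarithmic strength, so the network among them can be learned.

For a large constant $c_0=c_0(\beta_0)$, set $L=2\lceil c_0\tau\delta^{-1}\log n\rceil$ and
$$A=L^2,\quad D=L^3,\quad s=L^{-23},\quad m=L^{101},\quad A'=20m,\quad \ell=LA'\tau .$$

*The re-infection rule.* Let $H(a)=D^{-1}e^{(a-A)/L}$ for $a<A$, and $H(a)=0$ for $a\ge A$. A recovery of $v$ at time $t$ is *flagged* if $v$ is re-infected by time $t+H(a_v(t))$. The rule vaccinates $v$ at that re-infection.

*Sealing.* To *seal* a set is to vaccinate every infected vertex outside it, and from then on to vaccinate each outside vertex at the instant it is infected.

*Edge estimates.* Divide time into blocks of length $2s$. A pair of vertices is *discordant* if one is infected and the other susceptible. A block is a *trial* for a pair if the pair is discordant at its start. Call the infected vertex $u$ and the other $v$, and read $(x_u,x_v)$ at the start, middle and end of the block. The trial scores
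$$+1\ \text{ for }(1,0),(1,1),(0,1),\qquad -1\ \text{ for }(1,0),(0,0),(0,1),$$
and $0$ otherwise. Let $\widehat\beta_{uv}=\widehat\beta_{vu}$ be $s^{-2}$ times the mean score of the first $m$ trials. Replace it by $0$ if it is below $\beta_0/2$ or if fewer than $m$ trials were completed.

*Grid policies.* A *grid policy* acts only at times $0,s,2s,\dots,\tau$, and vaccinates all infected vertices at time $\tau$. For a given network, backward induction yields an optimal grid policy.

**Algorithm 1 (Blind vaccination).**

*Input:* $n,\beta_0,\tau,\delta$, and the infection and recovery events as they occur.

1. Draw $t_1$ uniformly from $\{i\ell:0\le i<LA\}$. Apply the re-infection rule until time $t_1$. Then stop it and seal $U=\{v:a_v(t_1)\ge A\}$.
2. Draw $t_2$ uniformly from $\{t_1+i\tau:0\le i<LA'\}$. At time $t_2$, seal $W=\{v\in U:a_v(t_2)-a_v(t_1)\ge A'\}$. Compute $\widehat B=(\widehat\beta_{uv})_{u,v\in W}$ from the blocks of $[t_1,t_2]$.
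3. During $[t_2,t_2+\tau]$, follow on $W$ an optimal grid policy for $\widehat B$.

## III. Analysis of the algorithm: Proof of Theorem 1

Fix $B$ and the initial state. Implicit constants in this section depend only on $\beta_0$.

Fix an informed policy $\Pi$ that ends the epidemic from the all-infected state by time $\tau$, at expected cost at most $\mathrm{OPT}_\tau(B)+n/L$. Let $y_v$ be the probability that $\Pi$ vaccinates $v$ by time $\tau$.

We use a standard concentration bound. Suppose $N$ is an adapted sum of jumps in $[0,1]$ with compensator $\Lambda$, either in discrete time or with $\Lambda$ continuous. For $\theta=\pm1$, the process $\exp(\theta N-(e^\theta-1)\Lambda)$ is a supermartingale. Hence, with probability at least $1-2e^{-x}$,
$$\Lambda/2-x\le N\le2\Lambda+x\quad\text{at all times.}\tag{1}$$

### A. The cost of the re-infection rule

In this subsection and the next, the rule runs forever and no other doses are given. The main technical result is the following.

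**Lemma 1.** *Fix a finite time $t_1$, and let $R$ be the set of vertices with a flagged recovery in $[0,t_1]$. Then*
$$\mathbb E|R|\le2\,\mathbb E\,y(R)+O(n/L),$$
*uniformly in $t_1$. Also $\mathbb E|R|\le n^3/L^2$.*

We first show that any successful policy must nearly cover the edges.

**Lemma 2.** *Start with all vertices infected. Under any policy,*
$$\sum_{uv}\beta_{uv}\,\mathbb P(u\text{ and }v\text{ are both susceptible at some time in }[0,T])\le nT.$$

*Proof.* An edge becomes doubly susceptible only from a discordant state, and it does so at rate $1$. The left side is thus at most
$$\mathbb E\int_0^T\sum_{uv}\beta_{uv}\mathbf 1\{uv\text{ discordant}\}\,dt,$$
which is the expected number of infections. Each infection follows its own recovery, and the expected number of recoveries is at most $nT$. ∎

Applied to $\Pi$, Lemma 2 gives
$$\sum_{uv}\beta_{uv}(1-y_u-y_v)_+\le n\tau.\tag{2}$$

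*Proof of Lemma 1.* Put $\psi_v=H(a_v)d_v$ and $q_v=H(a_v)\pi_v\le\psi_v$. Define
$$r_v=\mathbb P(v\in R),\qquad z_v=\mathbb E\int_0^{t_1}x_v\psi_v,\qquad c_v=\mathbb E\int_0^{t_1}x_v(\psi_v-q_v).$$

*Step 1: Neighboring clocks nearly agree.* Let $\Delta_{uv}$ be the total time that $uv$ is discordant while both clocks are below $A$. While its clock is below $A$, a vertex has at most $A$ recoveries in expectation, and hence at most $A+1$ infections. Counting infections as in Lemma 2,
$$\sum_{uv}\beta_{uv}\,\mathbb E\Delta_{uv}\le n(A+1).\tag{3}$$

Let $\bar a_v=\min(a_v,A)$. Until $u$ or $v$ is vaccinated,
$$|\bar a_u-\bar a_v|\le\Delta_{uv}.\tag{4}$$
Indeed, the gap grows only while the pair is discordant, and it cannot grow once one clock has reached $A$.

Consider the time during which $v$ is infected, $a_v<A$, and $u$ is susceptible. At most $\Delta_{uv}$ of it occurs before $a_u$ reaches $A$. By (4), at most $\Delta_{uv}$ occurs afterwards. Since $H\le1/D$, (3) gives
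$$\sum_vc_v\le4n(A+1)/D=O(n/L).\tag{5}$$

*Step 2: $r_v$ is close to $z_v$.* Let $p_v(t)$ be the conditional probability, given the past, that a recovery of $v$ at time $t$ would be flagged. A vertex has at most one flagged recovery, so $r_v=\mathbb E\int_0^{t_1}x_vp_v$.

A flag requires an arrow from an unvaccinated vertex within time $H(a_v)$. Hence $p_v\le\psi_v$ and $r_v\le z_v$.

Conversely, consider the first arrow into $v$ after time $t$ whose source was infected at time $t$. The recovery is flagged if this arrow arrives within time $H(a_v)$ and its source has no recovery mark during that period. Therefore
$$p_v\ge e^{-1/D}(1-e^{-q_v})\ge\Big(1-\frac1D\Big)\frac{q_v}{1+q_v}.\tag{6}$$
Multiplying by $1+q_v\le1+\psi_v$ gives
$$(1-1/D)\psi_v\le p_v+p_v\psi_v+(\psi_v-q_v).\tag{7}$$

The process $\psi_v$ grows at relative rate $x_v/L$ and jumps only downward. Also $\psi_v(0)\le n^2e^{-L}/D\le1/L$. Its value at a flagged recovery in $[0,t_1]$ is thus at most $1/L+L^{-1}\int_0^{t_1}x_v\psi_v$. There is at most one such recovery, so
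$$\mathbb E\int_0^{t_1}x_vp_v\psi_v\le(1+z_v)/L.$$

Multiply (7) by $x_v$, integrate, and take expectations. This yields $(1-2/L)z_v\le r_v+1/L+c_v$. Since $r_v\le1$ and $L\ge4$, we get $0\le z_v-r_v\le6/L+2c_v$. By (5),
$$\sum_v|z_v-r_v|=O(n/L).\tag{8}$$

*Step 3: Charging doses to edges.* Write $z_v=\sum_uz_{u\to v}$, where
$$z_{u\to v}=\beta_{uv}\,\mathbb E\int_0^{t_1}x_vH(a_v)\mathbf 1\{u\text{ unvaccinated}\}=\beta_{uv}\,\mathbb E\,\Phi\big(\bar a_v(\zeta_{uv})\big).$$
Here $\Phi(a)=\int_0^aH$, and $\zeta_{uv}$ is the earlier of $t_1$ and the first vaccination of $u$ or $v$. The function $\Phi$ is bounded by $L/D$ and is $1/D$-Lipschitz. Using (4),
$$z_{u\to v}\le\beta_{uv}L/D,\qquad|z_{u\to v}-z_{v\to u}|\le\beta_{uv}\,\mathbb E\Delta_{uv}/D.$$

The first bound gives $\mathbb E|R|\le\sum_vz_v\le n^3/L^2$. Both bounds, together with (2) and (3), give
$$\sum_vz_v(1-2y_v)\le\sum_{uv}\Big[2z_{u\to v}(1-y_u-y_v)+|z_{u\to v}-z_{v\to u}|\Big]\le\frac{2Ln\tau+n(A+1)}{D}.$$
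The right side is $O(n/L)$ because $\tau\le L$. By (8), $\sum_vr_v(1-2y_v)\le O(n/L)$, which is the claim. ∎

### B. The strength of a surviving vertex

**Lemma 3.** *With probability at least $1-1/L$, every vertex whose clock reaches $A$ has strength at most $D$ at that moment.*

*Proof.* Fix $v$ and a neighbor $u$, and consider only times with $a_v\in[A-L,A)$. Let $X$ be the time that both are infected, and $Y$ the time that $v$ is infected and $u$ is susceptible.

Let $N^+$ count the transmissions from $v$ to $u$. Let $N^-$ count the recoveries of either vertex while both are infected. Their compensators are $\beta_{uv}Y$ and $2X$. Any two transmissions are separated by such a recovery, so $N^+\le N^-+1$. By (1) with $x=\beta_0L/16$,
$$\beta_0Y/2\le4X+2x+1\le4X+\beta_0L/4.$$
If $u$ is unvaccinated when $a_v$ reaches $A$, then $X+Y=L$, and so $X\ge\beta_0L/18$.

Now suppose $a_v$ reaches $A$, and $v$ has strength $d>D$ at that moment. Let $f(t)=d^{-1}\sum_u\beta_{uv}x_u(t)\in[0,1]$, where the sum is over the neighbors unvaccinated at that moment. For $a_v\in[A-L,A)$ we have $H(a_v)\ge1/(eD)$. Hence $q_v\ge f/e$, and (6) gives $p_v\ge f/8$. Averaging the bound on $X$ over $u$ shows that
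$$\int_0^\infty x_vp_v\ge\beta_0L/144.$$

Apply (1) twice with $x=\beta_0L/1000$. First apply it to the sum of $p_v$ over the recoveries of $v$, whose compensator is $\int x_vp_v$. Then apply it, in discrete time along these recoveries, to the number of flags. That number is at least $\beta_0L/576-3x/2>0$. But the clock of a flagged vertex never reaches $A$, a contradiction.

All these applications of (1) hold simultaneously except with probability $O(n^2e^{-\beta_0L/1000})$. This is at most $1/L$ when $c_0$ is large. ∎

### C. Sealing, estimation and planning

**Lemma 4.** *Sealing $U$ costs at most $5n/L$ doses in expectation. Sealing $W$ costs at most $5n/L$ further doses.*

*Proof.* Compare the algorithm with the reference process in which the rule runs forever, using the same marks and arrows. The reference process never vaccinates a vertex of $U$. After $t_1$, only vertices of $U$ transmit under the algorithm. So the algorithm's infected set stays inside that of the reference process.

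An *episode* of $v$ is a maximal interval in which $v$ is infected and $a_v<A$ in the reference process. An infection that triggers the rule counts as an episode of length zero. If the seal vaccinates $v$, it does so during $[t_1,t_1+\ell]$, and by the comparison this window meets an episode of $v$.

The episodes of $v$ have total length at most $A$, and their expected number is at most $A+1$. In expectation they meet at most $2(A+1)+A/\ell\le5A$ of the $LA$ possible windows. Since $t_1$ is independent of the reference process, the seal vaccinates $v$ with probability at most $5/L$.

For the second seal, use the uncontrolled process on $B[U]$ as the reference. Restart the clocks at $t_1$ and replace $(A,\ell)$ by $(A',\tau)$. ∎

**Lemma 5.** *Condition on the history up to $t_1$, and suppose $B[U]$ has row sums at most $D$. With probability at least $1-1/L$,*
$$\max_{v\in W}\sum_{u\in W}|\widehat\beta_{uv}-\beta_{uv}|\le\frac1{\beta_0L}.$$

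*Proof.* Between $t_1$ and $t_2$, the process on $U$ is the uncontrolled SIS process on $B[U]$. Its degrees are at most $D/\beta_0$. For the analysis, extend this process to all later times.

*Accuracy.* Consider a trial with $u$ infected and $v$ susceptible. Call an event *relevant* if it is a mark at, or an arrow into, one of $u$, $v$ or the neighbors of $v$. Relevant events occur at total rate $\nu=O(D^2)$. A nonzero score needs at least two of them, and three or more occur with probability $O(\nu^3s^3)$.

Suppose there are exactly two. The score is $+1$ when an infected neighbor sends an arrow to $v$ in the first half and $u$ recovers in the second. This has probability $e^{-2\nu s}s^2\pi_v$, where $\pi_v$ is the initial pressure. The score is $-1$ when $u$ recovers in the first half and another infected neighbor sends an arrow to $v$ in the second. This has probability $e^{-2\nu s}s^2(\pi_v-\beta_{uv})$.

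The conditional mean score is therefore $s^2(\beta_{uv}+O(D^6s))=s^2(\beta_{uv}+O(L^{-5}))$. Put $\xi=L^{-4}$. By Azuma's inequality, the probability that $m$ trials occur and the unthresholded estimate errs by more than $\xi$ is at most
$$2\exp(-ms^4\xi^2/8)=2e^{-L/8}.$$
Outside these events, and for pairs with $m$ trials, non-edges receive the estimate $0$ and edges have error at most $\xi$. Each row then has error at most $\xi D/\beta_0=1/(\beta_0L)$.

*Number of trials.* By (1) with $x=L$, the first $A'$ units of infected time of $v$ after $t_1$ form at most $3A'$ intervals. If $v\in W$, it is therefore infected at the start of at least $A'/(2s)-3A'\ge A'/(3s)$ blocks of $[t_1,t_2]$.

Fix $u\ne v$. In each block that starts with $v$ infected, the pair is discordant at the start or at the end with conditional probability at least $s$. Indeed, if both start infected, it suffices that the only relevant event is a mark at $v$, which has probability $2se^{-2\nu s}\ge s$. By (1), this happens in at least $A'/6-L$ blocks. Hence at least $(A'/6-L)/2-1\ge m$ trials are completed.

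The total failure probability is $O(n^2e^{-L/8})\le1/L$. ∎

**Lemma 6.** *Suppose $B[W]$ has row sums at most $D$, and each row of $\widehat B-B[W]$ has absolute sum at most $\epsilon$. From any state, an optimal grid policy for $\widehat B$, run on $B[W]$, has expected cost at most $y(W)+6\epsilon n\tau+2Dsn$.*

*Proof.* Let $J_k(S,X)$ be the optimal remaining cost of a grid policy on $B[W]$ at time $ks$, with unvaccinated set $S$ and infected set $X\subseteq S$. Define $\widehat J_k$ likewise for $\widehat B$. By backward induction, these values also bound from below the cost of policies that see extra information independent of future marks and arrows.

*Robustness.* Backward induction and the graphical construction show that both functions increase with $(S,X)$. For $v\in S\setminus X$, it follows that
$$J_k(S,X)\le J_k(S,X\cup\{v\})\le1+J_k(S\setminus\{v\},X)\le1+J_k(S,X).$$
So $J_k$, and likewise $\widehat J_k$, is $1$-Lipschitz in $X$.

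Run the two networks for one step from the same state, sharing all marks and as many arrows as possible. The expected number $g(t)$ of disagreeing vertices satisfies $g'\le\epsilon n+Dg$, so $g(s)\le3\epsilon ns$. Summing over the $\tau/s$ steps, an optimal policy for either network, when run on the other, exceeds its own value by at most $3\epsilon n\tau$. Using this twice, the cost in the lemma is at most
$$\widehat J_0(W,W)+3\epsilon n\tau\le J_0(W,W)+6\epsilon n\tau.$$

*Comparison with $\Pi$.* Run $\Pi$ on $B$ and a second process on $B[W]$, both fully infected at first and sharing marks and arrows. At each grid time, vaccinate two kinds of vertices in the second process:

1. those that $\Pi$ has vaccinated so far;
2. those that are infected in the second process but susceptible under $\Pi$.

After each grid time the second infected set lies inside the first, so it is empty at time $\tau$. Doses of the first kind number at most $y(W)$ in expectation.

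A vertex of the second kind was reached by an infection path through some $w$ that $\Pi$ vaccinated during the current step. It is thus the endpoint of a chain of arrows that leaves $w$ and is completed within time $s$ of that vaccination. For each $w$, the expected number of such chains is at most $\sum_{j\ge1}(Ds)^j/j!\le2Ds$. Hence $J_0(W,W)\le y(W)+2Dsn$. ∎

### D. Completing the proof

*Proof of Theorem 1.* At time $t_2+\tau$, no vertex of $W$ is infected, and the seals ensure the same outside $W$. Moreover $t_2+\tau\le LA\ell=20\tau L^{105}\le L^{106}$.

Let $R$ be as in Lemma 1, applied conditionally on $t_1$. The rule gives at most $|R|$ doses. Also $R\cap W=\emptyset$, because the clock of a flagged vertex never reaches $A$.

By Lemmas 3 and 5, the hypotheses of Lemma 6 hold at time $t_2$ with $\epsilon=1/(\beta_0L)$, except with probability $2/L$. In the exceptional case the cost is at most $n$. Adding Lemma 4, the expected total cost is at most
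$$\mathbb E|R|+\mathbb E\,y(V\setminus R)+O(\tau n/L).\tag{9}$$
By Lemma 1 this is at most $2y(V)+O(\tau n/L)$, and hence at most $2\,\mathrm{OPT}_\tau(B)+\delta n$ when $c_0$ is large.

If $\delta\le n^{-2}$, then $L\ge n^2$ and $\mathbb E|R|\le n^3/L^2\le n/L$. In that case (9) is at most $\mathrm{OPT}_\tau(B)+\delta n$. ∎

## IV. Hiding edges behind other edges: Proofs of Theorems 2 and 3

Throughout this section all vertices start infected. The letters used for the parameters of Algorithm 1 are free for reuse.

### A. Vertices under high pressure reveal little

**Lemma 7.** *Run the same policy on two processes with recovery rate $1$, in which a susceptible vertex $v$ is infected at rates $\lambda_v$ and $\lambda'_v$ determined by the observed history. Let $\zeta\le T$ be a stopping time before which $|\lambda'_v-\lambda_v|\le\rho_v\lambda_v$ for all susceptible $v$, with constants $\rho_v\le1/2$. Then the laws of the history up to $\zeta$, including the policy's randomness, satisfy*
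$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le T\sum_v\rho_v^2.$$

*Proof.* The likelihood formula for point processes [16] gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\mathbb E\int_0^\zeta\sum_{v\text{ susceptible}}\Big(\lambda_v\log\frac{\lambda_v}{\lambda'_v}-\lambda_v+\lambda'_v\Big)dt.$$
Each summand is at most $\rho_v^2\lambda_v$, since $z-\log(1+z)\le z^2$ for $|z|\le1/2$. The expected integral of $\lambda_v$ over susceptible times is the expected number of infections of $v$, which is at most $T$. ∎

**Lemma 8.** *In a uniform network, let $K$ be a set of at most $b$ vertices, and let $\beta m^2\ge16b$. Under any policy, the following holds except with probability $2bT2^{-m/4}$. During $[0,T]$, as long as every vertex of $K$ has at least $m$ unvaccinated neighbors in $K$, fewer than $m/2$ vertices of $K$ are susceptible.*

*Proof.* Let $Z$ count the susceptible vertices of $K$. It increases at rate at most $b$, and vaccination cannot increase it. While $m/4\le Z<m/2$ and the neighbor condition holds, it decreases at rate at least $\beta m^2/8\ge2b$. In this range $2^Z$ is a supermartingale. Each entry into the range from below thus leads to $Z\ge m/2$ with probability at most $2^{1-m/4}$. The expected number of entries is at most $bT$. ∎

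### B. The factor two: Proof of Theorem 2(a)

The network will be built from nested bipartite pieces. A policy must commit to one side of each piece before it can learn how the pieces fit together. Each level then halves the number of unvaccinated vertices.

*Construction.* Choose $k$ with $2^{-k}\le\varepsilon/4$, and set
$$\alpha=\frac{\varepsilon}{8(k+1)},\qquad b=\big\lfloor n^{1/((2k+2)3^k)}\big\rfloor,\qquad n_j=b^{3^j},\qquad N=n_k,\qquad w_j=N^{2(k-j+1)}$$
for $0\le j\le k$. Choose $c>0$ so that $T=n^c\le\sqrt b$ for large $n$.

A *gadget* has $N$ vertices and nested partitions into *groups*, where groups of level $j$ have size $n_j$. Give its vertices independent uniform colors $\sigma_v\in\{-1,1\}$. Join every two vertices of opposite colors, at rate $w_j$ if their smallest common group has level $j$. All these rates lie in $[1,n]$.

The network consists of $\lfloor n/N\rfloor$ independent gadgets and $o(n)$ isolated vertices. It is bipartite. Fix one gadget, and regard the others as part of the policy's randomness. It suffices to show that its expected unvaccinated fraction at time $T$ is at most $\varepsilon/2+o(1)$.

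By Lemma 2, the probability that some edge of the gadget is doubly susceptible by time $T$ is at most $NT/w_k=o(1)$. Until that happens, $\pi_v=d_v$ for every susceptible $v$. We may therefore work with the modified process in which a susceptible $v$ is always infected at rate $d_v$. Since the policy ends the epidemic, with probability $1-o(1)$ all unvaccinated vertices have the same color at time $T$.

*Commitment times.* Let $\mu(G,t)$ be the smaller of the two color counts among the unvaccinated vertices of a group $G$ at time $t$. For a group $Q$ of level at least $j$, let
$$\mu_j(Q,t)=\sum_{G\subseteq Q\text{ of level }j}\mu(G,t)\le\mu(Q,t).$$
For $G$ of level $j$, let $t_G$ be the first time that $\mu_j(Q,t)<\alpha|Q|$ for some group $Q\supseteq G$, capped at $T$. Let $U_G$ be the unvaccinated part of $G$ at time $t_G$, after any doses given then. These definitions have three properties.

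1. If $P$ is the parent of $G$, then $t_G\le t_P$. This holds because $\mu_j\le\mu_{j+1}$.
2. For a fixed observed history, reversing all colors in one level-$j$ group changes no $t_G$ or $U_G$ at level $j$.
3. If the unvaccinated vertices at time $T$ share a color, then for every $j$,
$$\sum_{G\text{ of level }j}\mu(G,t_G)\le(k+1)\alpha N.\tag{10}$$

To see (10), assign each $G$ to a group $Q$ that triggered $t_G$. The groups assigned to $Q$ share the same time, so together they contribute less than $\alpha|Q|$. Now sum over $Q$.

*A group's orientation is hidden until it commits.* Fix $\sigma$ and a group $G$ of level $j<k$. Let $\sigma^G$ be $\sigma$ with the colors in $G$ reversed. We compare the infection rates under the two colorings before time $t_G$.

- For $v\in G$, we have $d_v\ge w_j$, since $\mu(G,t)>0$. The reversal changes $d_v$ by at most $Nw_{j+1}=w_j/N$.
- For $v\notin G$, let $i>j$ be the level of the smallest group containing both $v$ and $G$. Then $d_v\ge w_i\alpha n_i$, and the reversal changes $d_v$ by at most $w_in_j$.

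By Lemma 7, the two laws of the history up to $t_G$ have relative entropy at most
$$T\Big(\frac1N+\sum_{i>j}\frac{n_j^2}{\alpha^2n_i}\Big)\le T\Big(\frac1N+\frac{k}{\alpha^2b}\Big)=o(1).$$
By Pinsker's inequality their total variation distance is $o(1)$, uniformly in $\sigma$.

Let $G'\ne G$ also have level $j$, and consider
$$F=\sigma(U_G)\,\sigma(U_{G'})\,\mathbf 1\{t_{G'}\le t_G\}.$$
This depends only on $\sigma$ and the history up to $t_G$, and $|F|\le n_j^2$. By property 2, replacing $\sigma$ by $\sigma^G$ with the history fixed negates $F$. Since $\sigma^G$ has the same distribution as $\sigma$, we obtain $\mathbb EF=-\mathbb EF+o(n_j^2)$. The event $t_G<t_{G'}$ is handled by reversing $G'$ instead. Thus
$$\mathbb E[\sigma(U_G)\sigma(U_{G'})]=o(n_j^2).$$

For a group $P$ of level $j+1$, let $M_P=\sum_G\sigma(U_G)$, summed over its children. Then $\mathbb EM_P^2\le n_{j+1}n_j+o(n_{j+1}^2)$, and so $\mathbb E|M_P|=o(n_{j+1})$.

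*Halving.* By property 1, $U_P$ lies in the union of the sets $U_G$ over the children of $P$. Each color occurs at most $\frac12(\sum_G|U_G|+|M_P|)$ times in this union. Therefore
$$|U_P|\le\mu(P,t_P)+\tfrac12\sum_G|U_G|+\tfrac12|M_P|.$$
Let $f_j=N^{-1}\,\mathbb E\sum_{G\text{ of level }j}|U_G|$. Summing over $P$ and using (10) gives
$$f_{j+1}\le f_j/2+(k+1)\alpha+o(1).$$
Hence $f_k\le2^{-k}+2(k+1)\alpha+o(1)\le\varepsilon/2+o(1)$.

The expected cost, averaged over colorings, is thus at least $(1-\varepsilon)n$ for large $n$. Some fixed coloring attains this bound. ∎

### C. Uniform rates: Proof of Theorem 2(b)

Take two sides $V_1,V_2$ of size $\lfloor n/2\rfloor$, with all edges between them. Choose $i\in\{1,2\}$ uniformly, and fill $V_i$ with disjoint cliques of size $\kappa=\lfloor n^{1/5}\rfloor$, leaving fewer than $\kappa$ vertices over. Then $V_i$ is a vertex cover. Put $T=n^{1/10}$ and $m=\lceil n^{9/10}\rceil$.

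By Lemma 2, the expected number of edges with both ends unvaccinated at time $T$ is $O(nT)$. By convexity, an average clique retains $O(\sqrt{\kappa T})=o(\kappa)$ unvaccinated vertices in expectation. So $V_i$ receives $n/2-o(n)$ doses in expectation.

Let $\zeta$ be the first time that a side has fewer than $m$ unvaccinated vertices, or that at least $m/2$ vertices of $V_1\cup V_2$ are susceptible, capped at $T$. The policy ends the epidemic by time $T$. So by Lemma 8, with probability $1-o(1)$ some side has fewer than $m$ unvaccinated vertices at time $\zeta$. Let $I$ be the side with fewer unvaccinated vertices at that time, with ties broken by a fixed rule.

Before $\zeta$, each susceptible vertex on either side has at least $m/2$ infected neighbors on the other side. By Lemma 7, the histories under $i=1$ and $i=2$ have relative entropy at most $Tn(2\kappa/m)^2=o(1)$. Hence $\mathbb P(I\ne i)\ge1/2-o(1)$, and the side without cliques receives at least $n/4-o(n)$ doses in expectation. One of the two networks therefore has expected cost at least $3n/4-o(n)$. ∎

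### D. Few rounds: Proof of Theorem 3

We hide each layer of super-spreaders behind the previous one, so that a round can remove only one layer.

*Construction.* Write $h=\log n$ and $T=n^{(2-\eta)/r}$. For $0\le j\le r$, set
$$g=\lfloor n^{(1-\eta/4)/r}\rfloor,\qquad b_j=\lceil h^{10}\rceil g^{r-j},\qquad m_j=\lfloor b_j/(2h^4)\rfloor.$$
Then $b_0=o(n)$, and the bound on $r$ gives $g^2\ge Th^{20}/4$.

Leave $o(n)$ vertices isolated, and form nested partitions of the rest into groups of size $b_j$ at level $j$. Each group has a *core*, which contains each of its members with probability $h^{-2}$, independently over members and groups. Join each core vertex to all other vertices of that group. The cores form a vertex cover of expected size at most $(r+1)n/h^2=o(n/h)$.

Let $\theta_1\le\dots\le\theta_r\le T$ be the times of the rounds, adding empty rounds at time $T$ if fewer than $r$ occur by then. Fix a non-isolated vertex $v$. Let $G_0\supset\dots\supset G_r$ be its groups, with cores $K_0,\dots,K_r$.

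*Round $j$ cannot find $K_j$.* For $j\ge1$, let $\zeta_j$ be the earlier of $\theta_j$ and the first time that $K_{j-1}$ has fewer than $m_{j-1}/2$ infected vertices. Let $\mathcal A_j$ be the event that, after the doses at time $\zeta_j$, the group $G_j$ has at least $b_j/h^2$ unvaccinated vertices but at most $m_j$ of them lie in $K_j$.

Condition on all cores except $K_j$. Let $\mathbb Q$ be the law in which the epidemic runs as if $K_j$ were empty, while $K_j$ is drawn independently. By the Chernoff bound,
$$\mathbb Q(\mathcal A_j)\le\exp\big(-b_j/(8h^4)\big).$$

Emptying $K_j$ changes infection rates only in $G_j$, and by at most $\beta b_j$. Before $\zeta_j$, these rates are at least $\beta m_{j-1}/2$. Lemma 7, averaged over $K_j$, therefore bounds the relative entropy of the joint laws of $K_j$ and the history up to $\zeta_j$:
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Tb_j(2b_j/m_{j-1})^2=O(b_jh^{-12}).$$
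The data processing inequality gives
$$\mathbb P(\mathcal A_j)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A_j))}=O(h^{-6}).$$

*Induction over rounds.* Each $K_j$ is a clique, and $\beta m_j^2\ge16b_j$ for large $n$. With probability $1-o(1)$, all of the following hold: $|K_0|>m_0$, no $\mathcal A_j$ occurs, and the conclusion of Lemma 8 holds for every $(K_j,m_j)$. Work on this event.

Call a group *depleted* if less than a fraction $h^{-2}$ of it is unvaccinated at time $T$. Suppose that no $G_j$ is depleted. We claim that $K_j$ has more than $m_j$ unvaccinated vertices after $j$ rounds.

This holds for $j=0$. If it holds for $j-1$, then by Lemma 8 the core $K_{j-1}$ has more than $m_{j-1}/2$ infected vertices until round $j$. Hence $\zeta_j=\theta_j$, and the claim for $j$ follows because $\mathcal A_j$ does not occur.

For $j=r$, Lemma 8 now shows that $K_r$ contains infected vertices at time $T$. Thus the probability that the epidemic is over at time $T$ and $v$ lies in no depleted group is $o(1)$.

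Depleted groups contain at most $(r+1)n/h^2=o(n)$ unvaccinated vertices in total. Summing over $v$,
$$\mathbb E\big[\#\{\text{unvaccinated at time }T\}\cdot\mathbf 1\{\text{no infection at time }T\}\big]=o(n).$$
By Markov's inequality, some choice of cores satisfies this bound and has total size at most $n/h$. For that network, another application of Markov's inequality proves the theorem. ∎

## V. Conclusion

Re-infection times suffice to control an SIS epidemic nearly as well as the network itself would allow. For edge rates between a constant and $n$, and up to $o(n)$ doses, a blind policy loses a factor of two in polylogarithmic time. It cannot do better in subpolynomial time, and it loses nothing given a large enough polynomial time. Fast control requires alternating between observation and vaccination many times.

Several questions remain. For uniform networks the optimal factor lies in $[3/2,2]$, and we have not determined it. We have not shown that the additive term in Theorem 1 is necessary, nor matched the lower bound on the number of rounds. Finally, the results are asymptotic. A practical policy would need a sharper edge estimator, an efficient planner, and tolerance to errors in the observed times.

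## References

[1] A. Sridhar and A. Ghosh, "Finding super-spreaders in SIS epidemics," arXiv:2602.12568, 2026.

[2] S. Elahi, P. Mürmann, and P. Thiran, "Learn to vaccinate: Combining structure learning and effective vaccination for epidemic and outbreak control," *ICML*, 2025.

[3] R. Pastor-Satorras and A. Vespignani, "Immunization of complex networks," *Phys. Rev. E*, vol. 65, 036104, 2002.

[4] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 99–108, 2014.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "An efficient curing policy for epidemics on graphs," arXiv:1407.2241, 2014.

[6] E. Mossel and A. Sridhar, "Finding super-spreaders in network cascades," *COLT*, 2024.

[7] R. Cohen, S. Havlin, and D. ben-Avraham, "Efficient immunization strategies for computer networks and populations," *Phys. Rev. Lett.*, vol. 91, 247901, 2003.

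[8] J. Hoffmann and C. Caramanis, "The cost of uncertainty in curing epidemics," arXiv:1711.00167, 2017.

[9] L. Pitt, "A simple probabilistic approximation algorithm for vertex cover," technical report, Yale University, 1985.

[10] T. Lu, H. Xiao, and Q. Fang, "Tight lower bounds for online vertex cover under vertex arrivals," arXiv:2608.09210, 2026.

[11] Z. G. Tang and Y. Zhang, "A tight bound on online vertex cover under edge arrivals," arXiv:2608.04994, 2026.

[12] G. Bresler, D. Gamarnik, and D. Shah, "Learning graphical models from the Glauber dynamics," arXiv:1410.7659, 2014.

[13] J. Gaitonde, A. Moitra, and E. Mossel, "Better models and algorithms for learning Ising models from dynamics," arXiv:2507.15173, 2025.

[14] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, pp. 209–232, 2002.

[15] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," *IEEE INFOCOM*, 2005.

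[16] J. Jacod, "Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales," *Z. Wahrsch. Verw. Gebiete*, vol. 31, pp. 235–253, 1975.

[17] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.
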